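# The Limits of Expert-Token Resonance: Minimax Success Rates of Bidirectional Routing with Calibrated Affinities

Claude

*Autonomous unpublished manuscript*

## Abstract

Bidirectional Mixture-of-Experts (MoE) routers let each token propose to a few experts, and then let each expert keep its best proposals. Expert-Token Resonance (ETR) uses this design to raise the training success rate, the probability that the informative token of an input reaches its expert. We determine how far the design can be improved in the worst case. We assume a gate that reveals exact likelihood ratios and has balanced Top-1 loads, and we allow any rule by which a token chooses proposals from its own affinities.

Let $v$ be the success rate of the optimal global assignment. With one proposal per token, in the limit of many experts, large capacity and vanishing capacity factor, we prove three results:

1. ETR guarantees exactly $v^2$, $v-1/4$ and $2v-1$ on $(0,1/2]$, $[1/2,3/4]$ and $[3/4,1)$, respectively.
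2. For $v\ge5/12$, the best possible rule recovers exactly half of ETR's loss.
3. As $v\to0$, the best possible guarantee is $(2+o(1))v^{3/2}$. Among softmax sampling rules with temperature at most $1$, only temperature $1/2$ attains this order.

For $v\le1/20$ and capacity factor at most $1$, we also give bounds that match up to absolute constants at every finite size and for every number of proposals.

## Introduction

MoE layers let a language model grow without a matching growth in computation, because each token visits only a few experts (Shazeer et al. 2017; Fedus et al. 2022). When experts have limited capacity, the router must also decide which tokens to discard. ETR (Li et al. 2024) does this in two stages: tokens name their highest-affinity experts, and experts keep their highest-affinity applicants. Its successor CIPHER-MoE applies the same design at trillion-parameter scale (Li et al. 2026).

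The analysis of ETR hides one class-discriminative token among irrelevant ones. It compares the probabilities that token-choice routing (TCR) and expert-choice routing (ECR) deliver this token, and the combined scheme is presented as maximizing that probability. Two questions remain. The first is **the optimality problem**: how much can ETR lose against the best assignment with the same capacity? The second is **the improvement problem**: how much of that loss can any other bidirectional router recover?

This paper studies both questions for an ideal gate, so that none of the loss comes from poor scores. A token does not know which experts will be crowded with strong applicants, so always naming its best expert is wasteful. However, likelihood ratios have mean one, which limits how many tokens can score highly for the same expert. The balance between these two effects determines the answer.

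We make three contributions.

1. **Exact limits for one proposal.** In the limit of many experts, large capacity and vanishing capacity factor, we find the whole worst-case curve of ETR. We find the best achievable curve when the optimal success rate $v$ is at least $5/12$, and its leading term $2v^{3/2}$ as $v\to0$. The largest additive loss can be reduced from $1/4$ to $1/8$ and no further.

2. **Tight rates at every size.** Suppose $v\le1/20$, there are $n$ experts and $\ell$ proposals per token, and the capacity factor is at most $1$. Up to constants, the only possible improvement over ETR is to replace the term $\ell(v+1/n)$ in its guarantee by its square root.

3. **The optimal sampling temperature.** In the limit above, we compute the worst-case exponent of softmax sampling at every temperature at most $1$. Top-1 selection and posterior sampling both have exponent $2$. The optimal exponent $3/2$ occurs only at temperature $1/2$.

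The hard instances satisfy the balance assumptions of Li et al. (2024) and can be realized by their grouped average pooling (GrAP) gate. Orthogonal gating and balanced loads therefore do not remove the obstruction.

## Related Work

### Routing Mechanisms

TCR (Shazeer et al. 2017) and ECR (Zhou et al. 2022) give the decision to one side. Batch prioritized routing (Riquelme et al. 2021), ETR and CIPHER-MoE admit token proposals in order of score. BASE layers (Lewis et al. 2021) solve a global assignment problem, which is the form our benchmark takes. Other routers use expert biases or thresholds estimated from earlier batches (Wang et al. 2024; Sun et al. 2026).

### Retention of Discriminative Tokens

The data model comes from Chowdhury et al. (2023). Li et al. (2024, Theorem 5) bound the success rates of TCR and ECR separately. Li et al. (2026, Theorem 1) give a sufficient capacity for admission by affinity and a necessary capacity for admission in arrival order, on the same candidate pool. These results compare particular routers and keep the proposal rule fixed.

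### Decentralized Allocation

Dobzinski, Nisan and Oren (2014) show that randomized simultaneous protocols with short messages approximate unweighted bipartite matching within about $\sqrt n$. Their lower bound hides one useful edge among edges to a random crowded set, and our hard instances adapt that idea. Mohanty et al. (2026) study single-round matching on random graphs with degree feedback.

Gkatzelis, Psomas and Tan (2021) allocate goods in proportion to a power of normalized values. For two agents without capacities, they show that $2$ is the largest power that guarantees each agent a fair share. Our power rules have the same form, and inequality (8) extends a two-agent inequality of theirs. Relaxing a capacity constraint to hold in expectation, as in Lemma 11, is standard (see Alaei 2014).

### Positioning of This Work

To our knowledge, these are the first bounds on the training success rate that cover all proposal rules. Compared with the matching literature, we allow weights and show that calibration replaces the ratio $\sqrt n$ by $\min\{\sqrt n,v^{-1/2}\}$ when the capacity factor is negligible. Our impossibility results concern proposals, whereas those of Dobzinski et al. allow general short messages.

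## Method

This section defines the model and the routing rules, and then states the results. Proofs are in the Appendix.

### Model Architecture

**Backbone.** An input has $s$ tokens. There are $n\ge2$ experts, each with capacity $C\ge1$. Write $c=C/s$, and let $\rho=nC/s$ be the capacity factor. We assume $\rho\le1$ throughout.

**Assumption 1 (data).** A label $i^*\in[n]$ and a position $t^*\in[s]$ are independent and uniform. The token $x_{t^*}$ has law $P_{i^*}$. The other tokens are drawn independently from a class-irrelevant law $\mathcal N$. Each $P_i$ has a density $L_i$ with respect to $\mathcal N$.

This is the model of Li et al. (2024), with each discriminative pattern replaced by a distribution.

**Expert-Token Affinity.** We give the router the most informative scores possible.

**Assumption 2 (calibration).** The affinity of token $x$ for expert $i$ is a known strictly increasing function of $L_i(x)$, and the function is the same for all experts.

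The router therefore sees the vector $z(x)=(cL_1(x),\dots,cL_n(x))$.

**Routing Strategy.** In an *$\ell$-proposal router*, token $t$ names at most $\ell$ experts. Its choice may depend on $z(x_t)$, on $t$, and on a shared random seed independent of the input. Each expert keeps its $C$ highest-affinity proposals, or all of them if there are fewer.

We use the following rules. Here $p_j$ is the probability of proposing to expert $j$, and tokens randomize independently.

- *ETR* proposes to the Top-$\ell$ experts, with ties broken uniformly.
- The *power-$\beta$ rule* makes one proposal, with $p_j=z_j^\beta/\sum_k z_k^\beta$. This is softmax sampling of the log-likelihood ratios at temperature $1/\beta$. If $z=0$, the choice is arbitrary.
- The *water-filling rule* has a parameter $\gamma\in(0,1]$ and makes at most one proposal, as follows.

Set

$$\Delta=\max_{m\in\{2,3,\dots\}}\frac{\gamma-1/m}{\sqrt{m-1}},\qquad \lambda=1-\gamma+\Delta,\qquad K_\gamma=\frac{\Delta^2}{4\lambda}.$$

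Choose $\tau>0$ and $f\in[0,1]$ such that

$$\gamma\tau=K_\gamma+\lambda\sum_{z_j>\tau}z_j^2+\lambda f\sum_{z_j=\tau}z_j^2. \tag{1}$$

Then put

$$p_j=\begin{cases}\lambda z_j+\gamma(1-\tau/z_j),&z_j>\tau,\\ \lambda f\tau,&z_j=\tau,\\ 0,&z_j<\tau.\end{cases}$$

Lemma 13 shows that $\tau$ exists and that $\sum_jp_j\le1$.

### Limits on the Training Success Rate

We keep the two balance conditions of Li et al. (2024), in the form used in their proof.

**Assumption 3 (balance).** With ties broken uniformly, the Top-1 expert of a class-irrelevant token is uniform on $[n]$. The Top-1 expert of a token drawn from $P_i$ is $i$ with probability at least $1/n$.

An *instance* is a tuple $(\mathcal N,P_1,\dots,P_n)$ with a gate, satisfying Assumptions 1–3.

**Definition 4 (training success rate).** Suppose a router gives expert $i$ the token set $A_i$, where $|A_i|\le C$. Its success rate is $\Pr[t^*\in A_{i^*}]$. Let $\mathrm{OPT}$ be the largest success rate among routers that see the whole input and send each token to at most one expert.

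Let $\mathbb E_0$ denote expectation when all $s$ tokens are drawn independently from $\mathcal N$. Given $(i^*,t^*)=(i,t)$, the input has density $L_i(x_t)$ with respect to $\mathcal N^{\otimes s}$. Hence

$$\Pr[\text{success}]=\frac1{ns}\,\mathbb E_0\sum_{i=1}^n\sum_{t\in A_i}L_i(x_t). \tag{2}$$

Thus a maximum-weight assignment attains $\mathrm{OPT}$ using only the affinities. Equation (2) also shows that keeping the Top-$C$ proposals is the best possible second stage.

**Definition 5 (guarantee).** The guarantee of a router at level $v$ is the infimum of its success rate over instances with $\mathrm{OPT}\ge v$. Denote it by $R^{\rm ETR}_\ell(v)$ for ETR and by $R^\beta(v)$ for the power-$\beta$ rule. Let $R^*_\ell(v)$ be the supremum of the guarantees of all $\ell$-proposal routers. A router may depend on $n,s,C,\ell,v$, but not on the instance.

The *large-system limit* is any sequence along which $n\to\infty$, $C\to\infty$ and $\rho\to0$. Define

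$$g(v)=\begin{cases}v^2,&v\le1/2,\\ v-1/4,&1/2\le v\le3/4,\\ 2v-1,&v\ge3/4,\end{cases}\qquad \Phi_m(v)=\frac{v\,(1+(m^2-m-1)v)}{m\,(1+(m-2)v)}.$$

**Theorem 6 (exact limits).** *Fix $v\in(0,1)$. In the large-system limit:*

*(a) $R_1^{\rm ETR}(v)\to g(v)$.*

*(b) If $v\ge5/12$, then $R_1^*(v)\to(v+g(v))/2$.*

*(c) If $v<5/12$, every limit point of $R^*_1(v)$ lies between $\sup_{0<\gamma\le1}(\gamma v-K_\gamma)$ and $\inf_{m\ge2}\Phi_m(v)$, where $m$ is an integer. Both bounds equal $2v^{3/2}+O(v^2)$ as $v\to0$.*

The next result needs no limit. It includes the regime $C=\Theta(1)$ that Li et al. (2024) propose for late training.

**Theorem 7 (all sizes).** *Let $n\ge2$, $nC\le s$, $1\le\ell\le n$ and $0<v\le1/20$. Put $\xi=\ell(v+1/n)$. With absolute implied constants,*

$$R_\ell^{\rm ETR}(v)=\Theta\big(v\min\{1,\ \xi+\rho\}+c\big),\qquad R_\ell^*(v)=\Theta\big(v\min\{1,\ \sqrt\xi+\rho\}+c\big).$$

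*The second rate is attained by a router that does not depend on $v$.*

**Theorem 8 (temperature).** *Fix $\beta\ge1$ and $0<v\le1/20$, and put*

$$\theta=1+\max\Big\{\frac1\beta,\ \frac\beta{\beta+2}\Big\}.$$

*In the large-system limit, every limit point of $R^\beta(v)$ lies in $[v^\theta/16,\ 98v^\theta]$. The exponent $\theta$ is $3/2$ at $\beta=2$ and is larger at every other $\beta\ge1$.*

**Corollary 9.** *For one proposal per token, in the large-system limit:*

1. *The worst-case additive loss against $\mathrm{OPT}$ tends to $1/4$ for ETR and to $1/8$ for the water-filling rule with $\gamma=1$. No router has a smaller limit.*
2. *On every instance, the failure probability is at most $2(1-\mathrm{OPT})+o(1)$ for ETR and at most $\frac32(1-\mathrm{OPT})+o(1)$ for the power-$2$ rule. The factor $2$ is tight for ETR, and no router improves on $3/2$.*

**Remark 10 (scope).**

*GrAP realizes the hard instances.* Let $\hat w_1,\dots,\hat w_n$ be the normalized GrAP gating vectors in dimension $d>n$. They are orthonormal. Take a unit vector $w_0$ orthogonal to all of them. Our hard instances have finite support, so for large $\Lambda$ we can represent each vector $z$ by the token

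$$x=\sum_i\frac{z_i}{\Lambda}\hat w_i+\sqrt{1-\|z\|^2/\Lambda^2}\;w_0.$$

Its cosine affinities are exactly $z_i/\Lambda$, and it carries no other information.

*Bounded rerouting is covered.* By (2), the upper bounds on $R^*_\ell$ apply whenever a token only tries experts from a list of length $\ell$ determined by its own affinities. They also apply when experts adaptively lower their capacity below $C$.

*Fitting the rule to the corpus does not avoid the bounds.* The upper bounds on $R_\ell^*$ hold on average over a hidden set of crowded experts. If this set is redrawn for each input, we obtain one data distribution and one gate on which the bounds hold for every proposal rule. This includes rules with biases or thresholds learned from earlier inputs.

*Some routers are not covered.* A rule that knows the law of the current input's tokens can approach $\mathrm{OPT}$ as $C\to\infty$, by Lemma 11. Routers that exchange prices within a batch before choosing their proposals are also outside the model.

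## Examples

The case $v=1/2$ shows why exactly half of the loss can be recovered. Call half of the experts hot and the rest cold. One group of useful tokens fits only hot experts and is large enough to fill them. In a second group of the same size, each token fits one hot and one cold expert equally well.

The optimal assignment sends the second group to the cold experts and succeeds with probability $1/2$. If the hot affinities are raised slightly, ETR sends both groups to the hot experts and achieves $1/4$. If the affinities are tied, a token cannot tell which of its two experts is cold. Every rule then finds the cold expert at most half of the time on average, which gives at most $3/8$.

Table 1 evaluates Theorem 6 at several levels.

| Optimal rate $v$ | ETR | Best one-proposal router |
|---|---|---|
| 0.9 | 0.8 | 0.85 |
| 0.75 | 0.5 | 0.625 |
| 0.5 | 0.25 | 0.375 |
| 0.25 | 0.0625 | 0.1486 to 0.1500 |
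| 0.1 | 0.01 | 0.0426 to 0.0438 |
| 0.01 | 0.0001 | 0.00169 to 0.00175 |

*Table 1: Guarantees in the large-system limit. The last three rows use $(\gamma,m)=(0.8,3)$, $(0.625,4)$ and $(0.26,11)$.*

## Conclusion

Even with calibrated affinities and balanced loads, Top-1 proposals do not maximize the worst-case training success rate. In the large-system limit, randomized proposals halve the largest additive loss and improve the exponent at low success rates from $2$ to $3/2$. No one-proposal rule based on a token's own affinities does better in either respect. The exact curve for $0<v<5/12$ remains open, although Theorem 6 brackets it. All results concern worst-case routing in the stated model, and we make no claim about downstream accuracy.

## Appendix: Deferred Proofs

### Auxiliary Results

Put $\nu=\mathcal N/\rho$. Since $L_i$ has mean one,

$$\int z_i\,d\nu=1/n\quad\text{for every }i. \tag{3}$$

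Call a family of functions $r_i\ge0$ *feasible* if $\int r_i\,d\nu\le1/n$ for all $i$. Its *value* is $\sum_i\int r_iz_i\,d\nu$. Let $V$ be the supremum of the values of feasible $y$ with $\sum_iy_i\le1$. For proposal probabilities $p$, let $F(p)$ be the supremum of the values of feasible $r\le p$. By (3), both $V$ and $F(p)$ are at most $1$.

**Lemma 11 (relaxation).**

*(i) For any router, let $y_i(x)=\frac1s\sum_t\Pr_0[t\in A_i\mid x_t=x]$. Then $y$ is feasible, and its value is the success rate.*

*(ii) If tokens propose independently with probabilities $p$, the success rate is at least $\eta_CF(p)$, where $\eta_C=C/\min\{2C,\ C+1+\sqrt C\}$.*

*(iii) $\eta_CV\le\mathrm{OPT}\le V$.*

Note that $\eta_C\ge1/2$, and that $\eta_C\to1$ as $C\to\infty$.

*Proof.* (i) We have $\int y_i\,d\mathcal N=\mathbb E_0|A_i|/s\le c$, and $c/\rho=1/n$. The formula for the value is (2).

(ii) Fix a feasible $r\le p$, and mark each proposal to $i$ with probability $r_i/p_i$. By (2), the router does at least as well as one in which each expert keeps $C$ uniformly chosen marked proposals, or all of them if there are fewer.

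Under $\mathbb E_0$, a marked proposal has an independent binomial number $X$ of marked competitors, with $\mathbb EX\le C$. By Jensen's inequality, it is kept with probability at least $C/\mathbb E\max\{C,X+1\}$. The maximum is at most $C+X$, and also at most $C+1+|X-\mathbb EX|$. Since $\operatorname{Var}X\le C$, the probability is at least $\eta_C$. Now apply (i).

(iii) The upper bound follows from (i). For the lower bound, apply (ii) with $p=r=y$. ∎

To prove guarantees, we fix a feasible $y$ with $\bar y:=\sum_iy_i\le1$ and write

$$\langle \phi\rangle=\sum_i\int y_i\,\phi_i\,d\nu.$$

This is integration over token-expert pairs against a measure of mass at most $1$. Put

$$M=\sum_jz_j,\qquad W=\sum_jz_j\min\{p_j,z_j\}.$$

Both $r_i=y_ip_i$ and $r_i=\min\{p_i,z_i\}$ are feasible, the latter by (3). Writing $F=F(p)$, we get

$$\langle pz\rangle\le F,\qquad\langle W\rangle\le F,\qquad\langle M\rangle\le1. \tag{4}$$

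The supremum of $\langle z\rangle$ over $y$ is $V$. So a bound on $\langle z\rangle$ that does not depend on $y$ is a bound on $V$.

We next build the hard instances. Fix $1\le h<n$ and $2\le m\le h+1$, and put $\kappa=h/n$. Let $H$ be a set of $h$ *hot* experts, and call the others *cold*. Identify a token with its vector $z$. The *core measure* has three parts, and all unspecified coordinates are zero.

- **Ambiguous tokens** have mass $w$. They have value $a>0$ at one uniform cold expert, and value $b>0$ on an independent uniform $(m-1)$-subset of $H$.
- **Hot singles** have mass $w_1$ and value $b$ at one uniform hot expert.
- **Cold singles** have mass $w_2$ and value $\pi/w_2$ at one uniform cold expert. They are omitted if $\pi=0$.

**Lemma 12 (hard instances).** *Suppose that*

$$\begin{gathered}wa+\pi\le(1-\tfrac1n)(1-\kappa),\qquad (w(m-1)+w_1)\,b\le(1-\tfrac1n)\kappa,\\ w+w_2\le1-\kappa,\qquad w_1\le\kappa,\qquad 4\rho(w+w_1+w_2)\le\min\{\kappa,1-\kappa\}.\end{gathered} \tag{5}$$

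*Then for every $H$ there is an instance with $V\ge wa+w_1b+\pi$ on which every $\ell$-proposal router satisfies*

$$\Pr[\text{success}]\le\kappa b+wa\chi+\pi+8c. \tag{6}$$

*Here $\chi$ is the probability that an ambiguous token at a uniform position proposes to its cold expert. If $a=b$, the average of $\chi$ over $H$ is at most $\ell/m$.*

*Proof.* We extend the core to a measure $\nu$ of mass $1/\rho$ that satisfies (3). The *load* of an expert is the mass of tokens whose Top-1 choice is that expert. By (5) and symmetry, the core gives each expert load at most $1/(4n\rho)$. It also contributes at most $1/n-1/n^2$ to each $\int z_i\,d\nu$.

For each block $B\in\{H,[n]\setminus H\}$, add a multiple of the indicator vector of $B$, with mass $|B|/(4n\rho)$. Choose the multiple so that $\int z_i\,d\nu=1/n-1/n^2$ for $i\in B$, and omit the vector if the multiple is zero. The multiple is at most $4\rho/|B|$. Every load is now at most $1/(2n\rho)$.

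Let $d_i\ge1/(2n\rho)$ be the amount by which the load of $i$ falls short of $1/(n\rho)$. Add the vector $e_i/(n^2d_i)$ with mass $d_i$, where $e_i$ is the $i$th unit vector. Its nonzero entry is at most $2\rho/n$.

Now every load is $1/(n\rho)$, and (3) holds. Thus $\mathcal N=\rho\nu$ and $dP_i=(z_i/c)\,d\mathcal N$ are probability measures, and the Top-1 expert under $\mathcal N$ is uniform. The last vector added for $i$ has $P_i$-probability at least $1/n$. So Assumption 3 holds.

Send ambiguous tokens to their cold experts and singles to their own experts. This is feasible by (5) and has value $wa+w_1b+\pi$.

For (6), split the value in Lemma 11(i) by token type. Core tokens contribute at most $b/n$ at each hot expert, and at most $wa\chi+\pi$ at all cold experts together. The added tokens contribute at most $4\rho/(n|B|)$ at each expert of $B$. This totals $8\rho/n=8c$.

Finally, let $a=b$ and choose $H$ uniformly. The joint law of an ambiguous token's support and its cold expert is invariant under all permutations of $[n]$. So, given the token's vector, position and seed, its cold expert is uniform on its support of size $m$. At most $\ell$ proposals include it with probability at most $\ell/m$. ∎

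**Lemma 13 (water-filling).** *For each $\gamma\in(0,1]$, the water-filling rule is well defined, satisfies $\sum_jp_j\le1$, and has $F(p)\ge\gamma V-K_\gamma$.*

*Proof.* Write $K=K_\gamma$. Since $0<\Delta<\gamma$, we have $0<\lambda<1$. The function $\tau\mapsto\gamma\tau-K-\lambda\sum_{z_j>\tau}z_j^2$ is strictly increasing, negative near zero and unbounded. It therefore crosses zero at a unique $\tau$. If it crosses by a jump, a suitable $f$ gives (1).

*Step 1: the probabilities sum to at most one.* By the AM–GM inequality and the definition of $\Delta$, for every integer $k\ge2$ and every $u>0$,

$$K+(k-1)\lambda u^2\ge\Delta\sqrt{k-1}\,u\ge(\gamma-1/k)\,u. \tag{7}$$

Let $S=\sum_jp_j$, and let $m$ be the number of entries above $\tau$. If $m=0$, then $S=\gamma-K/\tau\le1$.

Otherwise, let $u>\tau$ be the root mean square of these $m$ entries, and put $Q=K+m\lambda u^2$. By (1), $Q\le\gamma\tau$, and the entries equal to $\tau$ receive total probability $(\gamma\tau-Q)/\tau$. The entries above $\tau$ satisfy $\sum z_j\le mu$ and $\sum1/z_j\ge m/u$. Hence

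$$S\le m\lambda u+m\gamma\Big(1-\frac\tau u\Big)+\frac{\gamma\tau-Q}\tau=(m+1)\gamma+m\lambda u-\frac{m\gamma\tau}u-\frac Q\tau.$$

There are three cases.

- Suppose $m\ge2$ and $u\le2\tau$. Then $(\gamma\tau-Q)/\tau\le m(\gamma\tau-Q)/u$. By (7) with $k=m$,
$$S\le\frac mu\big(\gamma u-K-(m-1)\lambda u^2\big)\le1.$$

- Suppose $m\ge2$ and $u>2\tau$. By (7) with $k=m+1$, we have $(m+1)\gamma\le1+(m+1)Q/u$. Also $m\lambda u\le Q/u$ and $\gamma\tau\ge Q$. Therefore
$$S\le1+\frac Qu\big((m+1)+1-m-2\big)=1.$$

- Suppose $m=1$, and put $q=u/\tau>1$. By AM–GM and $q^3\ge q^2\ge4(q-1)$,
$$\frac Q\tau-\lambda u=\frac{Kq}u+\lambda u(q-1)\ge\Delta\sqrt{q(q-1)}\ge2\Delta\Big(1-\frac1q\Big).$$
So $S\le2\gamma-\gamma/q-2\Delta(1-1/q)$. Both $\gamma$ and $2\Delta$ are at least $2\gamma-1$, which gives $S\le1$.

*Step 2: the value.* By (3), the family

$$r_j=\min\{p_j,\ \lambda z_j+(1-\lambda)y_j\}$$

is feasible. Fix a token, and regard $G(y)=\sum_jz_jr_j$ as a function of the vector $y$. It is concave, nondecreasing and nonnegative, and (1) gives $G(0)=\gamma\tau-K$. We claim that $G(e_i)\ge\gamma z_i-K$ for every $i$.

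- If $z_i\le\tau$, this follows from $G(e_i)\ge G(0)$.
- If $z_i>\tau$ and $p_i\le\lambda z_i+1-\lambda$, then $G(e_i)=G(0)+\gamma(z_i-\tau)=\gamma z_i-K$.
- Otherwise, $G(e_i)\ge\lambda z_i^2+(1-\lambda)z_i=\gamma z_i+\lambda z_i^2-\Delta z_i\ge\gamma z_i-K$.

Concavity now gives $G(y)\ge\sum_iy_i(\gamma z_i-K)$. Integrating yields $F(p)\ge\gamma\langle z\rangle-K$. ∎

### Proof of Theorem 6 and Corollary 9

**1) Guarantees.** By Lemma 11, it suffices to bound $F$ from below when $V\ge v$.

For ETR, let $z_*=\max_jz_j$. For every $\gamma\in[0,1]$,

$$W\ge z_*\min\{1,z_*\}\ge\gamma z_*-\gamma^2/4.$$

By (4), $F\ge\gamma V-\gamma^2/4$. We also have $p_iz_i+M\ge2z_i$, because either $p_i=1$ or another coordinate is at least $z_i$. Hence $F\ge2V-1$. These two bounds, with $\gamma=\min\{2v,1\}$, give $F\ge g(v)$.

For the power-$2$ rule, take $z_i>0$ and put $u=M-z_i$. Since $\sum_{j\ne i}z_j^2\le u^2$,

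$$(1-p_i)z_i\le\frac{z_iu^2}{z_i^2+u^2}\le\frac u2. \tag{8}$$

So $p_iz_i+M/2\ge3z_i/2$, and (4) gives $F\ge(3V-1)/2$. This is the lower bound in (b) for $v\ge3/4$.

Next let $\gamma\in[11/12,1]$. For $m\ge3$,

$$\frac{\gamma-1/m}{\gamma-1/2}\le\frac{11-12/m}5\le\sqrt{m-1}.$$

Indeed, the middle expression is $7/5$, $8/5$ and $43/25$ for $m=3,4,5$, and it is always below $\sqrt5$. Thus $\Delta=\gamma-1/2$, $\lambda=1/2$ and $K_\gamma=(\gamma-1/2)^2/2$.

For $v\in[5/12,1/2]$, Lemma 13 with $\gamma=v+1/2$ gives $F\ge(v+v^2)/2$. With $\gamma=1$ it gives $F\ge V-1/8$. This completes the lower bound in (b). The lower bound in (c) is Lemma 13 itself.

**2) Impossibility.** Fix $m\ge2$ and $u,\varepsilon\in(0,1)$. Put

$$\kappa_0=\frac{(m-1)u}{1+(m-2)u},\qquad\text{so that}\qquad\big((m-1)(1-\kappa_0)+\kappa_0\big)u=\kappa_0.$$

Fix $\pi_0\in[0,(1-\kappa_0)(1-u)]$. Apply Lemma 12 with $h=\lfloor\kappa_0n\rfloor$, $a=u$, $b\in\{u,(1+\varepsilon)u\}$ and

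$$w=(1-\varepsilon)(1-\kappa_0),\quad w_1=(1-\varepsilon)\kappa_0,\quad w_2=\varepsilon(1-\kappa_0),\quad\pi=(1-\varepsilon)\pi_0.$$

The first two left-hand sides in (5) are at most $(1-\varepsilon)(1-\kappa_0)$ and $(1-\varepsilon^2)\kappa_0$. Also $w+w_2=1-\kappa_0\le1-\kappa$. So (5) eventually holds in the large-system limit, and

$$\mathrm{OPT}\ge(1-\varepsilon)(u+\pi_0)-o(1).$$

With $b=u$, every one-proposal router has some $H$ for which its success rate is at most

$$\kappa_0u+(1-\kappa_0)u/m+\pi_0+o(1)=\Phi_m(u)+\pi_0+o(1).$$

With $m=2$ and $b=(1+\varepsilon)u$, we have $\kappa_0=u$, and ETR has $\chi=0$. Its success rate is then at most $(1+\varepsilon)u^2+\pi_0+o(1)$.

Put $v'=u+\pi_0$, and let $\varepsilon\to0$. For every $v<v'$, the case $m=2$ gives

$$\limsup R_1^{\rm ETR}(v)\le v'-u(1-u),\qquad\limsup R_1^*(v)\le v'-\tfrac12u(1-u).$$

Every $v'\in(0,1)$ can be obtained with $u(1-u)=v'-g(v')$:

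- For $v'\le1/2$, take $u=v'$ and $\pi_0=0$.
- For $1/2\le v'\le3/4$, take $u=1/2$ and $\pi_0=v'-1/2$.
- For $v'\ge3/4$, solve $u(1-u)=1-v'$ and take $\pi_0=(1-u)^2$.

Letting $v'\downarrow v$ proves (a) and (b). For general $m$, taking $\pi_0=0$ and $u\downarrow v$ gives the upper bound in (c).

**3) Small $v$.** For $m=\lceil v^{-1/2}\rceil$, we have $\Phi_m(v)\le(m-1)v^2+v/m\le2v^{3/2}$.

For $\gamma<1$, the maximum defining $\Delta$ occurs at some $m>1/\gamma$, where $m-1>m(1-\gamma)$. Hence

$$\Delta^2\le\max_{0\le q\le\gamma}\frac{q(\gamma-q)^2}{1-\gamma}=\frac{4\gamma^3}{27(1-\gamma)},\qquad K_\gamma\le\frac{\gamma^3}{27(1-\gamma)^2}.$$

For $v<1/9$, the choice $\gamma=3\sqrt v$ gives

$$\gamma v-K_\gamma\ge\big(3-(1-3\sqrt v)^{-2}\big)v^{3/2}=2v^{3/2}-O(v^2).$$

This completes (c).

**4) The corollary.** Part 1 bounds $F$ from below by $V-1/4$ and $2V-1$ for ETR, by $V-1/8$ for water-filling, and by $(3V-1)/2$ for the power-$2$ rule. These bounds hold on every instance, and Lemma 11 loses at most $1-\eta_C$. Theorem 6 at $v=3/4$ shows that all four constants are tight. ∎

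### Proof of Theorem 7

Any $p\in[0,1]^n$ with $\sum_jp_j\le\ell$ can be realized by a random set of at most $\ell$ experts. To do so, place consecutive intervals of lengths $p_j$ on the line, and select those hit by a uniformly shifted copy of $\mathbb Z$. Since $\eta_C\ge1/2$, the guarantees again reduce to lower bounds on $F$.

**1) The terms $\rho v$ and $c$.** Let $p^{\rm top}$ be the Top-1 probabilities. By Assumption 3, $r=\rho p^{\rm top}$ is feasible. Therefore

$$F(p^{\rm top})\ge\rho\int\max_jz_j\,d\nu\ge\max\{\rho V,c\}. \tag{9}$$

**2) The guarantee of ETR.** The Top-$\ell$ probabilities dominate $p^{\rm top}$, so (9) applies to them.

Let $\sigma$ be the $\ell$th largest entry of $z$. Then $z_i\le p_iz_i+\sigma$. Also $W\ge\ell\sigma\min\{1,\sigma\}$, so $\sigma\le W/\ell+\sqrt{W/\ell}$. By (4) and Cauchy–Schwarz,

$$V\le2F+\sqrt{F/\ell}.$$

The feasible family $r_j=p_j\bar y/n$ has value at least $\ell\langle\sigma\rangle/n$. Hence also $V\le(1+n/\ell)F$. Altogether,

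$$F=\Omega\big(\min\{V,\ell V^2\}+\ell V/n+\rho V+c\big).$$

**3) The optimal guarantee.** For $\beta\in\{1,2\}$, take $p_j=\min\{1,z_j^\beta/\sigma\}$, with $\sigma>0$ chosen so that $\sum_jp_j=\ell$. If $z$ has at most $\ell$ positive entries, propose to all of them and put $\sigma=0$. For each $i$, either $p_i=1$ or $z_i^{\beta+1}=p_iz_i\sigma$. Therefore

$$z_i\le p_iz_i+(p_iz_i\sigma)^{1/(\beta+1)}. \tag{10}$$

To bound $\sigma$, we may assume $\sigma>0$. We use the inequality $\min\{A,B\}\ge AB/(A+B)$, followed by Cauchy–Schwarz.

For $\beta=2$, put $u_j=\min\{z_j,\sqrt\sigma\}$. Then $p_j=u_j^2/\sigma$ and $\sum_ju_j^2=\ell\sigma$. So

$$W\ge\sum_j\frac{u_j^3}{\sigma+u_j}\ge\frac{(\sum_ju_j^2)^2}{\sum_ju_j(\sigma+u_j)}\ge\frac{\ell^2\sigma}{M+\ell}\ge\frac{\ell\sigma}{1+M}.$$

Substitute $\sigma\le W(1+M)/\ell$ in (10). Hölder's inequality and (4) give $V\le F+(2F^2/\ell)^{1/3}$. Hence

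$$F\ge\min\{V/2,\ \sqrt\ell\,V^{3/2}/4\}.$$

For $\beta=1$, the family $r_j=\min\{p_j,\bar y/n\}$ is feasible. Since $z_j\ge\sigma p_j$, wherever $\bar y>0$ we have

$$\sum_jz_jr_j\ge\frac{\sigma\bar y}n\sum_j\frac{p_j^2}{p_j+\bar y/n}\ge\frac{\sigma\bar y}n\cdot\frac{\ell^2}{\ell+\bar y}\ge\frac{\ell\sigma\bar y}{2n}.$$

Thus $\langle\sigma\rangle\le2nF/\ell$. By (10) and Cauchy–Schwarz, $V\le(1+\sqrt{2n/\ell})F$.

Now let each token choose uniformly among these two rules and Top-1. The mixture has at least one third of the value $F$ of each component. Together with (9), this proves the lower bound on $R_\ell^*$.

**4) Impossibility.** Use Lemma 12 with $w=1/12$, $a=24v$ and no singles. Then $V\ge2v$, so $\mathrm{OPT}\ge v$. Because $v\le1/20$ and $1-1/n\ge1/2$, the hypotheses of the lemma follow from

$$\rho/3\le\kappa\le1/2,\qquad1\le m-1\le h,\qquad(m-1)b\le6\kappa. \tag{11}$$

The success rate is then at most

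$$\kappa b+2v\chi+8c. \tag{12}$$

Put $\zeta=\sqrt\xi+\rho$ for a general router, and $\zeta=\xi+\rho$ for ETR.

If $\zeta>1/18$, take $h=\lfloor n/2\rfloor$, $m=2$ and $b=a$. Then $\kappa\ge1/3$, so (11) holds. The bound (12) is at most $14v+8c$, which has the required order.

If $\zeta\le1/18$, take $h=\lceil8\zeta n\rceil$. Since $\zeta n\ge1$, we have $8\zeta\le\kappa\le9\zeta\le1/2$.

- For a general router, take $b=a$ and $m-1=\lceil\ell/\zeta\rceil\le2\ell/\zeta$. Since $\zeta^2\ge\max\{\ell v,\ell/n\}$, we get $m-1\le2\zeta n\le h$ and $(m-1)b\le48\zeta\le6\kappa$. Some $H$ has $\chi\le\zeta$, and then (12) is at most $218\zeta v+8c$.

- For ETR, take $b=2a$ and $m-1=\ell\le\zeta n\le h$. Then $(m-1)b=48\ell v\le6\kappa$. All $\ell$ proposals of an ambiguous token go to hot experts, so $\chi=0$. Thus (12) is at most $432\zeta v+8c$. ∎

### Proof of Theorem 8

**1) The guarantee.** For $z\ne0$, put $Z=\sum_jz_j^\beta$ and $J=\{j:p_j\ge z_j\}$. Then

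$$W=\sum_{j\in J}z_j^2+\frac1Z\sum_{j\notin J}z_j^{\beta+1}.$$

Suppose first that $\sum_{j\notin J}z_j^\beta\ge Z/2$. Hölder's inequality gives $Z/2\le(ZW)^{(\beta-1)/\beta}M^{1/\beta}$, so $Z\le2^\beta W^{\beta-1}M$.

Otherwise $Z\le2\sum_{j\in J}z_j^\beta$. For $\beta\ge2$, this is at most $2W^{\beta/2}$. For $1\le\beta\le2$, Hölder's inequality bounds it by $2W^{\beta-1}M^{2-\beta}$.

In every case,

$$Z\le2^\beta W^{\beta-1}(1+M)+2W^{\beta/2}.$$

Now use $z_i=(p_iz_iZ)^{1/(\beta+1)}$. Subadditivity of the root, Hölder's inequality and (4) give

$$V\le2F^{\beta/(\beta+1)}+2F^{(\beta+2)/(2\beta+2)}\le4F^{1/\theta}.$$

The last step uses $F\le1$. Since $\theta\le2$, we obtain $F\ge V^\theta/16$, and Lemma 11 gives the lower bound.

**2) Tightness.** Again use Lemma 12 with $w=1/12$, $a=24v$ and no singles.

For $1\le\beta\le2$, we have $\theta=1+1/\beta$. Put $\varepsilon=v^{1/\beta}$, and take

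$$b=\varepsilon a,\qquad h=\lfloor n/2\rfloor,\qquad m-1=\Big\lfloor\frac1{12v\varepsilon}\Big\rfloor\ge\frac1{24v\varepsilon}.$$

Then $(m-1)b\le2\le6\kappa$, so (11) holds for large $n$. The power rule has $\chi\le1/((m-1)\varepsilon^\beta)\le24\varepsilon$. By (12), its success rate is at most $60v^\theta+o(1)$.

For $\beta\ge2$, we have $\theta=(2\beta+2)/(\beta+2)$. Put $\mu=v^{-1/(\beta+2)}$, and take $m=2$, $b=\mu a$ and $h=\lceil4v\mu n\rceil$. Then $b\le6\kappa$ and $\kappa\to4v\mu\le4v^{3/4}<1/2$, so (11) eventually holds. Since $\chi\le\mu^{-\beta}$, the success rate is at most

$$96v^2\mu^2+2v\mu^{-\beta}+o(1)=98v^\theta+o(1).\qquad∎$$
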